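# Learning Networks of Stochastic Perceptrons Under Hidden Markov Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns networks of $K$ stochastic perceptrons, with arbitrary real weights and monotonic activation functions, from random examples whose $n$ inputs follow an unknown hidden Markov distribution with $q$ states. It reaches error $\epsilon$ in time $\exp(q^2\log^4 n\cdot\mathrm{poly}(K/\epsilon))$. For arbitrary labels, it comes within $\epsilon$ of the best network. No mixing, positivity, stationarity or identifiability condition is needed. Learning the input distribution itself is as hard as learning noisy parities, even for $q=2$, and the algorithm does not attempt it. Instead it builds observable substitutes for blocking sets by a local search on the likelihood. We prove that wherever this search stops, the substitutes suffice to learn the network.

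## 1 INTRODUCTION

In the PAC model (Valiant, 1984) and its extension to probabilistic concepts (Kearns and Schapire, 1994), most positive results about neural networks assume independent inputs. Marchand and Hadjifaradji (1995) proposed conditional independence as a more realistic assumption, with Markov distributions as their main example. Their method treats one stochastic perceptron with weights in $\{-1,0,+1\}$. It must be given a *blocking set* for each input: a few observed variables that make this input independent of the rest.

A single unit with bounded weights and a Lipschitz monotonic activation has since been learned under every distribution (Kalai and Sastry, 2009). Networks and arbitrary labels are much harder. Polynomial regression handles both under the uniform distribution (Klivans *et al.*, 2004; Kalai *et al.*, 2008) and under product distributions (Blais *et al.*, 2010). The latter work also treats mixtures of a fixed number of products, by first learning the mixture. Blanc *et al.* (2025) allow distributions that a shallow decision tree on the observed variables cuts into easy pieces. Following Kanade and Mossel (2015), Chandrasekaran *et al.* (2026) have extended polynomial regression to a wide range of rapidly mixing graphical models; see also Feng *et al.* (2026).

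These results leave out the basic case where the blocking variables are *hidden*. A hidden Markov distribution need not mix, and in general it has no small observed blocking sets. Nor can we expect to learn it first. Two states suffice to encode a noisy parity (Kearns *et al.*, 1994; see also Mossel and Roch, 2006), for which the algorithm of Blum *et al.* (2003) takes time $2^{O(n/\log n)}$. Efficient learners for such distributions assume nondegeneracy (Hsu *et al.*, 2012) or make conditional queries (Liu and Moitra, 2025). For learning networks under unrestricted hidden Markov inputs, the best published bounds known to us are the distribution-free ones. These are $2^{\sqrt n\,\mathrm{polylog}\,n}$ for a noise-free function of a fixed number of threshold units (Alman *et al.*, 2026), and subexponential time for arbitrary labels (arXiv:2612.42369).

Our main result (theorem 1) is a quasi-polynomial algorithm for this problem that uses only random examples. It remains quasi-polynomial when $q$, $K$ and $1/\epsilon$ are all polylogarithmic in $n$. In that range, statistical query learners need quasi-polynomial time even under the uniform distribution, since the class contains the parities of $K$ inputs (Blum *et al.*, 1994). We do not obtain polynomial time for fixed $q$, $K$ and $\epsilon$, and the order of the variables must be known.

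Section 3 constructs a model of the inputs that agrees with the true distribution on small sets of *the model's own* state variables. It combines state merging (Ron *et al.*, 1998) with a potential argument of the regularity type (Trevisan *et al.*, 2009). Section 4 shows that such local agreement is enough. This parallels the theorem that bounded independence fools halfspaces (Diakonikolas *et al.*, 2010) and its use in learning (Gollakota *et al.*, 2023). We borrow the passage from halfspaces to products (Gopalan *et al.*, 2018), the analysis of noisy products (Haramaty *et al.*, 2018; Forbes and Kelley, 2018), and the exchange of blocks between two samples (Peres, 2004; Blais *et al.*, 2010). The main new device is a perturbation of the input that leaves the Boolean domain.

## 2 DEFINITIONS

The instance space is $\mathcal I^n=\{-1,+1\}^n$. After padding with constant variables, we assume $n=2^h\ge2$. An example is a pair $(\mathbf x,\sigma)$, where $\mathbf x$ has an unknown distribution $D$ and $\sigma\in\{0,1\}$. The target p-concept $c^*(\mathbf x)=\Pr(\sigma=1\mid\mathbf x)$ is arbitrary. We write $\mathbf x_v$ for the restriction of $\mathbf x$ to a set $v$ of positions, and $\|g\|_D^2=\mathbb E_D|g|^2$. Entropy $H$ and mutual information $I$ are in nats and always refer to $D$.

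A *stochastic perceptron* outputs 1 with probability $f(\mathbf w\cdot\mathbf x)$, where $\mathbf w\in\mathbb R^n$ and $f:\mathbb R\to[0,1]$ is monotonic. The class $\mathcal N_K$ consists of the p-concepts
$$c(\mathbf x)=\mathbb E\,\Phi(\sigma_1,\dots,\sigma_K),$$
where $\sigma_1,\dots,\sigma_K$ are the outputs of $K$ stochastic perceptrons firing independently on $\mathbf x$. The map $\Phi:\{0,1\}^K\to[0,1]$ is arbitrary, so it may stand for any number of later layers.

**Definition 1** *An algorithm agnostically learns $\mathcal N_K$ if, with probability at least $1-\delta$, it returns a p-concept $\hat c$ and a decision rule $g$ such that, for every $c\in\mathcal N_K$,*
$$\|\hat c-c^*\|_D\le\|c-c^*\|_D+\epsilon,\qquad \Pr(g(\mathbf x)\ne\sigma)\le\mathbb E|c(\mathbf x)-\sigma|+\epsilon .$$

If $c^*\in\mathcal N_K$, the first inequality bounds the variation distance $\mathbb E_D|\hat c-c^*|$ by $\epsilon$. The second implies that $g$ classifies within $\epsilon$ of the best Boolean function of $K$ halfspaces.

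We use two facts from Cover and Thomas (2006). Pinsker's inequality says that relative entropy is at least twice the square of the total variation distance. If two distributions on $N$ points have $\ell_1$ distance at most $\alpha\le1/e$, their entropies differ by at most
$$\alpha\ln(N/\alpha).\tag{1}$$

## 3 HIDDEN BLOCKING VARIABLES

**Definition 2** *$D$ is a hidden Markov distribution with $q$ states if it is generated as follows. A state $u_0\in\{1,\dots,q\}$ is drawn. Then, for $i=1,\dots,n$, the bit $x_i$ and the next state $u_i$ are drawn from a joint law that depends only on $i$ and $u_{i-1}$.*

*The rank of a distribution $D$ is the largest rank of the matrix of probabilities $D(\mathbf x_v,\mathbf x_{v^c})$, over all intervals $v$ of positions.*

**Property 1** *A hidden Markov distribution with $q$ states has rank at most $q^2$.*

**Proof:** For $v=[a,b]$, the vectors $\mathbf x_v$ and $\mathbf x_{v^c}$ are independent given $(u_{a-1},u_b)$. The matrix is therefore a sum of $q^2$ matrices of rank at most one. $\square$

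For example, a mixture of $m$ Markov chains of order $k$, observed through independent noise, has $m2^k$ states. From now on we assume only that $D$ has rank at most $r$.

Arrange the dyadic intervals in a binary tree of depth $h$. An inner node $v$ has two halves $v0$ and $v1$, and the leaves are the single positions. "Ancestor" always means strict ancestor.

**Definition 3** *A scheme assigns to every node $v$ a summary $Z_v$, which is a function of $\mathbf x_v$. At a leaf, $Z_i=x_i$. At an inner node, $Z_v$ is read from a table indexed by $(Z_{v0},Z_{v1})$. The summary of the root is constant. The size of the scheme is the largest number of values of a summary.*

A scheme defines a *model* $Q$. Start from the root, and at each inner node draw $(Z_{v0},Z_{v1})$ from its conditional law under $D$ given $Z_v$. The values drawn agree with the tables, so $Q$ is a distribution on $\mathcal I^n$. Its support $\Omega$ contains that of $D$. Let $Q_v(\cdot\mid z)$ be the law of the block $\mathbf x_v$ generated from $Z_v=z$. By construction, the summaries act as blocking sets for $Q$:

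**Property 2** *Let $F$ be a set of pairwise disjoint nodes. Under $Q$, given $(Z_v)_{v\in F}$ and the variables outside these nodes, the blocks $\mathbf x_v$, $v\in F$, are independent with laws $Q_v(\cdot\mid Z_v)$.*

We will ask $Q$ to agree with $D$ only locally. A *crown* is a set $R$ of inner nodes that contains the ancestors of each of its members. Its *frontier* $\partial R$ consists of the nodes outside $R$ whose parent is in $R$; the frontier of the empty crown is the root. The frontier has $|R|+1$ nodes, which partition the positions. The tuple $Z_{\partial R}$ of their summaries determines $Z_v$ for all $v\in R$. Binary trees are counted by the Catalan numbers, so at most $4^s$ crowns have $s$ or fewer nodes.

**Definition 4** *A scheme is $s$-faithful if, for every crown $R$ with $|R|\le2s$, the laws of $Z_{\partial R}$ under $D$ and $Q$ are within total variation distance $\gamma=2^{-8s}$.*

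For a set $F$ of nodes, put $T(F)=\sum_{v\in F}H(Z_v)-H(Z_F)$. The *score* of a scheme is
$$\Psi=\sum_{v\text{ inner}}I(Z_{v0};Z_{v1}).$$
Up to a term that does not depend on the scheme, it is the log-likelihood $\mathbb E_D\ln Q(\mathbf x)$.

**Lemma 1** *The relative entropy of the law of $Z_{\partial R}$ under $D$, with respect to its law under $Q$, is*
$$\Delta(R)=T(\partial R)-\sum_{v\in R}I(Z_{v0};Z_{v1}).\tag{2}$$
*Moreover $0\le\Psi\le n$.*

**Proof:** Under $Q$, a frontier value has probability $\prod_{v\in R}D(z_{v0},z_{v1}\mid z_v)$. Hence the relative entropy is
$$\sum_{v\in R}\big[H(Z_{v0},Z_{v1})-H(Z_v)\big]-H(Z_{\partial R}).$$
Substitute $H(Z_{v0},Z_{v1})=H(Z_{v0})+H(Z_{v1})-I(Z_{v0};Z_{v1})$. The single entropies telescope, which gives (2). When $R$ contains all inner nodes, $\Delta(R)\ge0$ gives $\Psi\le\sum_iH(x_i)\le n$. $\square$

If $\Delta(R)$ is large, we could add it to the score by letting each summary in $R$ remember all the frontier values below it. Repeating this would make the scheme exponentially large. The rank bound lets us collect almost all of the gain at a fixed size. For a sufficiently large constant $C_0$, set
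$$\eta=2^{-C_0s},\qquad A=\lfloor(1+1/\eta)^r\rfloor+1 .$$

### Algorithm FindScheme$(n,r,s,\delta)$

1. Make all inner summaries constant.
2. Using (2), estimate $\Delta(R)$ within $\gamma^2/4$ for every crown with $|R|\le2s$. If no estimate exceeds $\gamma^2$, return the scheme. Otherwise choose a crown $R$ whose estimate does, and put $F=\partial R$.
3. Rebuild the table of each $v\in R$ other than the root, children before parents:

   (a) Let $U=(Z_{v0},Z_{v1})$, and let $W$ be the tuple of the other summaries of $F$. Estimate the law of $(U,W)$.

   (b) Call a value $u$ *frequent* if its estimated probability is at least $\eta/A^2$. Its *row* is the conditional law of $W$ given $U=u$. Greedily choose a maximal set of frequent values, the *centers*, whose estimated rows are pairwise more than $4\eta$ apart in $\ell_1$.

   (c) Let the table of $v$ send each frequent value to a center whose estimated row is within $4\eta$ of its own. Send all other values to one extra symbol.

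   (d) Replace $v0$ and $v1$ by $v$ in $F$.
4. Go to step 2.

**Lemma 2** *Let $D$ have rank at most $r$, and let $s\ge h$. With probability at least $1-\delta$, an $s$-faithful scheme of size $2^{O(rs)}$ can be found from unlabeled examples in time $2^{O(rs^2)}\,\mathrm{polylog}(2/\delta)$.*

**Proof:** If $r>n$, take $Z_v=\mathbf x_v$ below the root, so that $Q=D$. Otherwise $r\le2^s$, and we run FindScheme.

As long as the size is at most $A$, every law to be estimated has at most $A^{2s+1}$ values. We estimate each probability within $(\eta/A)^{Cs}$ from fresh examples, where $C$ is a large constant. Suppose for now that all estimates have this accuracy. By (1), it suffices for step 2. It also ensures that the estimated row of each frequent value is within $\eta$ of the true row, and that the other values have total probability at most $2\eta$.

*The size stays at most $A$.* In step 3, $U$ is a function of $\mathbf x_v$ and $W$ is a function of $\mathbf x_{v^c}$. The true rows therefore lie in a linear space of dimension at most $r$. The true rows of the centers have $\ell_1$ norm 1 and are more than $2\eta$ apart. In that space, the balls of radius $\eta$ around them are disjoint and lie in a ball of radius $1+\eta$. Comparing volumes, there are at most $(1+1/\eta)^r$ centers.

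*Each rebuilding raises the score.* Since $Z_v$ is a function of $U$, step 3(d) lowers $T(F)$ by exactly
$$I(Z_{v0};Z_{v1})+\big[H(W\mid Z_v)-H(W\mid U)\big].\tag{3}$$
Two frequent values with the same center have true rows within $10\eta$. Thus each such row is within $10\eta$ of the law of $W$ given the corresponding value of $Z_v$. Using (1) for the frequent values and the trivial bound for the others, the bracket in (3) is at most $12\eta\ln(A^{2s}/\eta)$. The brackets for all of $R$ add up to $O(rs^2\eta\ln(1/\eta))$, which is at most $\gamma^2/4$ when $C_0$ is large.

At the end of step 3, $F$ consists of the two children of the root, and $T(F)$ is the mutual information of their summaries. Summing (3), the new scheme satisfies
$$\sum_{v\in R}I(Z_{v0};Z_{v1})\ge T(\partial R)-\gamma^2/4 .$$
Neither $T(\partial R)$ nor the terms of $\Psi$ outside $R$ have changed. By (2), the score has risen by at least $\Delta(R)-\gamma^2/4\ge\gamma^2/2$.

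Hence there are at most $2n/\gamma^2=2^{O(s)}$ rebuildings. On return, $\Delta(R)\le2\gamma^2$ for every tested crown, and Pinsker's inequality gives faithfulness. We need $A^{O(s)}$ estimates in all, each of accuracy $A^{-O(s)}$. Hoeffding's inequality and a union bound give the stated time and confidence. $\square$

## 4 LEARNING NETWORKS OF STOCHASTIC PERCEPTRONS

Fix an $s$-faithful scheme with $s\ge h$, and a rate $0<\lambda\le1/(10h)$. The model $Q$ may be very far from $D$. We will nevertheless show that, under $D$, every network is close to a function of the following kind.

Call a complex function on $\Omega$ *local* if it is a sum, over the crowns $R$ with $|R|\le s$, of functions of $Z_{\partial R}$ of modulus at most $2^s$. If $g$ is local, then $|g|^2$ is a sum of at most $16^s$ terms of modulus at most $4^s$. Each term is determined by the frontier summaries of a union of two such crowns. Faithfulness therefore gives
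$$\big|\,\|g\|_D^2-\|g\|_Q^2\,\big|\le2\gamma\,64^s=2\cdot4^{-s}.\tag{4}$$

For an inner node $v$, let $E_vg(\mathbf x)$ be the mean of $g$ when $\mathbf x_v$ is redrawn from $Q_v(\cdot\mid Z_v(\mathbf x))$. This redrawing preserves the variables outside $v$, and the summaries of $v$ and its ancestors. Functions of these quantities can thus be taken out of $E_v$ as factors. By property 2, the $E_v$ are commuting orthogonal projections of $L^2(Q)$, and $E_uE_v=E_u$ when $u$ is an ancestor of $v$.

As in the Efron–Stein decomposition (see O'Donnell, 2014), we write $g=\sum_Rg_R$, where $R$ ranges over sets of inner nodes and
$$g_R=\prod_{v\in R}(1-E_v)\prod_{v\notin R}E_v\;g .$$
This component vanishes unless $R$ is a crown. For a crown, it is a function of $Z_{\partial R}$ of modulus at most $2^{|R|}\max|g|$. Hence the truncation $g^{\le s}=\sum_{|R|\le s}g_R$ is local whenever $|g|\le1$.

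We first find functions for which this truncation is accurate under $D$ as well as under $Q$. A *leaky product* is the function $G=G_{\rm root}$ obtained from a recursion
$$G_v=\lambda\,a_v(Z_v)+(1-\lambda)\,b_v(Z_v)\,G_{v0}G_{v1},\tag{5}$$
where $a_v$, $b_v$ and the leaf functions $G_i(x_i)$ have modulus at most 1. Then $|G_v|\le1$ for all $v$.

**Lemma 3** *For every leaky product $G$, and for both $P=D$ and $P=Q$,*
$$\|G-G^{\le s}\|_P\le4n\,e^{-\lambda(s-h)/2}.$$

**Proof:** Let $M_v=E_v+(1-\lambda)^{-1/2}(1-E_v)$. Let $G_u^*$ be the result of applying to $G_u$ the operators $M_v$ of all inner nodes $v\subseteq u$. We claim that
$$\mathbb E_Q\big[\,|G_u^*|^2\mid Z_u\big]\le1.\tag{6}$$
This is clear at the leaves. At an inner node, put $Y=b_uG^*_{u0}G^*_{u1}$. By induction and property 2, $E_u|Y|^2\le1$. From (5),
$$G_u^*=\lambda a_u+(1-\lambda)E_uY+(1-\lambda)^{1/2}(Y-E_uY).$$
By orthogonality and convexity,
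$$E_u|G_u^*|^2\le\lambda+(1-\lambda)|E_uY|^2+(1-\lambda)E_u|Y-E_uY|^2\le1,$$
which proves (6).

Next, order the nodes depth first, with parents before children and left before right. Group the crowns with more than $s$ nodes according to their $(s+1)$th node $v$. Let $j<h$ be the number of ancestors of $v$, and let $\Lambda$ be the set of inner nodes lying entirely to the left of $v$. A crown belongs to the group of $v$ exactly when it contains $v$ and has $s-j$ nodes in $\Lambda$. The components of this group therefore add up to $\Pi_v(1-E_v)G$, where
$$\Pi_v=\sum_{B\subseteq\Lambda,\ |B|=s-j}\ \prod_{u\in B}(1-E_u)\prod_{u\in\Lambda\setminus B}E_u$$
is an orthogonal projection.

Let $L_v$ be the product of the $G_u$ over the nodes $u$ that branch off to the left of the path from the root to $v$. Let $L'_v$ be the corresponding product on the right. Expand (5) along this path. The terms that contain an ancestor's $a_u$ are fixed by $E_v$, so
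$$(1-E_v)G=\Big[\prod_{u\text{ ancestor of }v}(1-\lambda)b_u\Big]\cdot L'_v\cdot\big[(1-E_v)G_v\big]\cdot L_v .$$
The first three factors can be taken out of $\Pi_v$, and their product has modulus at most 2. With $J_v=\Pi_vL_v$, we obtain at every point of $\Omega$
$$|G-G^{\le s}|\le2\sum_v|J_v|.\tag{7}$$

The operator $\prod_{u\in\Lambda}M_u$ sends $L_v$ to a product of functions $G_u^*$ on disjoint nodes. By (6) and property 2, this product has $Q$-norm at most 1. The operator commutes with $\Pi_v$ and multiplies its range by $(1-\lambda)^{-(s-j)/2}$. Hence $\|J_v\|_Q^2\le e^{-\lambda(s-h)}$.

Finally, $J_v$ is local. Its term indexed by $B$ vanishes unless $B$ and the ancestors of $v$ together form a crown. That crown has $s$ nodes, and the term is a function of its frontier summaries, of modulus at most $2^s$. So (4) gives $\|J_v\|_D^2\le3e^{-\lambda(s-h)}$. The lemma follows from (7). $\square$

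To connect networks with leaky products, we perturb the input $\mathbf x\in\Omega$. Independently at each inner node $v$, draw a block $\mathbf y^v$ from $Q_v(\cdot\mid Z_v(\mathbf x))$, and a number $\xi_v$ equal to $-1,0,+1$ with probabilities $\lambda,1-2\lambda,\lambda$. Starting from $\tilde{\mathbf x}^i=x_i$ at the leaves, put
$$\tilde{\mathbf x}^v=\mathbf y^v+(1+\xi_v)\big((\tilde{\mathbf x}^{v0},\tilde{\mathbf x}^{v1})-\mathbf y^v\big),\qquad\tilde{\mathbf x}=\tilde{\mathbf x}^{\rm root}.$$
When $\xi_v=-1$, the block is replaced by $\mathbf y^v$. When $\xi_v=+1$, it moves equally far in the opposite direction. The entries of $\tilde{\mathbf x}$ are integers of modulus less than $2n$.

For a weight vector $\mathbf w$, put
$$d_v=\mathbf w_v\cdot(\mathbf x_v-\mathbf y^v),\qquad\Gamma_v=\prod_{u\text{ ancestor of }v}(1+\xi_u).$$
Unrolling the recursion gives
$$X\stackrel{\rm def}=\mathbf w\cdot(\tilde{\mathbf x}-\mathbf x)=\sum_v\xi_v\Gamma_vd_v.\tag{8}$$

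Every threshold function on $\mathcal I^n$ can be written $\varphi(\mathbf x)=\mathbf 1[S(\mathbf x)>0]$, where $S(\mathbf x)=\mathbf w\cdot\mathbf x-\theta$ has integer coefficients of modulus $2^{O(n\log n)}$ and no zero on $\mathcal I^n$ (Muroga, 1971). We fix such a representation and use it to define $\varphi(\tilde{\mathbf x})$.

**Lemma 4** *Let $\varphi_1,\dots,\varphi_K$ be threshold functions, let $\Phi:\{0,1\}^K\to[0,1]$, and let*
$$p(\mathbf x)=\mathbb E\big[\Phi(\varphi_1(\tilde{\mathbf x}),\dots,\varphi_K(\tilde{\mathbf x}))\mid\mathbf x\big].$$
*There is an absolute constant $C_1\ge1$ such that, for $P=D$ and $P=Q$,*
$$\|p-p^{\le s}\|_P\le\beta\stackrel{\rm def}=n^{C_1K}e^{-\lambda(s-h)/2}.$$

**Proof:** We first show that, for every $\omega\in\mathbb R^n$, the function $\mathbb E[e^{i\omega\cdot\tilde{\mathbf x}}\mid\mathbf x]$ is an average of leaky products. Write $1+\xi_v=\zeta_vm_v$ with independent factors. Here $\zeta_v\in\{0,1\}$ is 0 with probability $\lambda$, and $m_v\in\{1,2\}$ is 2 with probability $\lambda/(1-\lambda)$. Condition on all the $m_v$. Let $\omega^v$ be the restriction of $\omega$ to $v$, multiplied by the $m_u$ of all ancestors $u$ of $v$. The conditional means $G_v$ of $e^{i\omega^v\cdot\tilde{\mathbf x}^v}$ then satisfy (5), with
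$$a_v=\mathbb E\big[e^{i\omega^v\cdot\mathbf y^v}\mid Z_v\big],\qquad b_v=\mathbb E\big[e^{i(1-m_v)\omega^v\cdot\mathbf y^v}\mid Z_v\big].$$

For each threshold function, $S(\tilde{\mathbf x})$ is an integer of modulus less than some $N=2^{O(n\log n)}$. The indicator of an interval in $\mathbb Z_{2N}$ has Fourier coefficients of total modulus $O(\log N)$. So $\varphi_j(\tilde{\mathbf x})$ is a combination of exponentials $e^{i\omega\cdot\tilde{\mathbf x}}$ whose coefficients have total modulus $O(n\log n)$. Expand $\Phi$ as a combination of the $2^K$ products of factors $\varphi_j$ and $1-\varphi_j$. This writes $p$ as a combination of leaky products with coefficients of total modulus $n^{O(K)}$. Truncation is linear, so lemma 3 applies. $\square$

It remains to show that the perturbation rarely changes a threshold function under $D$. Our first step holds at every single input, and is the reason for allowing $\xi_v=+1$.

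**Lemma 5** *For every $\mathbf x\in\Omega$ and every $\mathbf w$, $\ \Pr(\mathbf w\cdot\tilde{\mathbf x}\ge\mathbf w\cdot\mathbf x)\ge1/144$.*

**Proof:** Fix the blocks $\mathbf y^v$. Let $\mathcal M=\{v:\xi_v\neq0\}$, and let $k(v)$ be the number of ancestors of $v$ in $\mathcal M$. Put
$$V=\sum_{v\in\mathcal M}d_v^2,\qquad\rho=\frac1V\sum_{v\in\mathcal M}4^{k(v)}d_v^2,$$
with $\rho=1$ if $V=0$.

Given $\mathcal M$, the sum (8) is a multilinear polynomial in independent fair signs. For $v\in\mathcal M$ and each set $B$ of ancestors of $v$ in $\mathcal M$, the monomial $\xi_v\prod_{u\in B}\xi_u$ has coefficient $d_v$. These monomials are distinct, so $\mathbb EX=0$ and $\mathbb EX^2\ge V$. Bonami's inequality (O'Donnell, 2014, chapter 9) bounds $(\mathbb EX^4)^{1/2}$ by the sum of the squared coefficients, each multiplied by $3^{\rm degree}$. That sum is $3\rho V$.

If $V>0$, the Hölder and Cauchy–Schwarz inequalities give
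$$\frac{(\mathbb EX^2)^3}{\mathbb EX^4}\le(\mathbb E|X|)^2=4\big(\mathbb E\max(X,0)\big)^2\le4\,\mathbb EX^2\,\Pr(X\ge0).$$
Hence $\Pr(X\ge0\mid\mathcal M)\ge1/(36\rho^2)$. This also holds if $V=0$, since then $X=0$.

We now average over $\mathcal M$. Given $v\in\mathcal M$ with $d_v\ne0$, the quantity $4^{k(v)}$ increases with $\mathcal M$, while $d_v^2/V$ decreases. Under a product measure, such functions are negatively correlated (Harris, 1960). Since $\mathbb E\,4^{k(v)}\le(1+6\lambda)^h\le2$, summing over $v$ gives
$$\mathbb E\rho\le\Pr(V=0)+2\Pr(V>0)\le2 .$$
Jensen's inequality yields $\Pr(X\ge0)\ge1/144$. $\square$

Our second step is that threshold functions are stable under the model.

**Lemma 6** *If $\mathbf x$ is drawn from $Q$, every threshold function satisfies*
$$\Pr(\varphi(\tilde{\mathbf x})\ne\varphi(\mathbf x))=O((\lambda h)^{1/3}).$$

**Proof:** Write $S=S(\mathbf x)\neq0$. A change of $\varphi$ requires $|X|\ge|S|$. For a set $F$ of inner nodes and $t>0$, let
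$$\mu_F(t)=\sum_{v\in F}\min(1,d_v^2/t^2).$$
Let $\mu$ be the value of $\mu_F(|S|)$ when $F$ contains all inner nodes.

The variables $\xi_v\Gamma_v$ are orthogonal, with second moments at most $2\lambda(1+2\lambda)^h\le4\lambda$. Apply a union bound to the events $\xi_v\ne0$ at the nodes with $|d_v|\ge|S|$, and Chebyshev's inequality to the rest of (8). This gives
$$\Pr\big(|X|\ge|S|\ \big|\ \mathbf x,(\mathbf y^v)_v\big)\le4\lambda\mu.\tag{9}$$

Next we show that, for each fixed set $F$ of pairwise disjoint inner nodes and each $k\ge1$,
$$\Pr(\mu_F(|S|)\ge k)=O(k^{-1/2}).\tag{10}$$
Condition on the variables outside $F$ and on the unordered pairs $\{\mathbf x_v,\mathbf y^v\}$, $v\in F$. This fixes the function $\mu_F$. By property 2, $S$ is now a constant plus $\frac12\sum_{v\in F}\pm|d_v|$, with independent fair signs. The event in (10) is either empty or of the form $|S|\le t$, where $\mu_F(t)\ge k$. In the latter case, one of the following holds.

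- At least $k/2$ of the $|d_v|$ are at least $t$. The Littlewood–Offord inequality (Erdős, 1945) then gives probability $O(k^{-1/2})$ to every interval of length $2t$.
- The $|d_v|$ smaller than $t$ have squares adding up to at least $kt^2/2$. The Berry–Esseen theorem, applied to their signs, gives the same bound.

This proves (10).

Finally we choose $F$ at random. Select each inner node independently with probability $1/h$, and keep the selected nodes that have no selected ancestor. Each node is kept with probability at least $(1-1/h)^{h-1}/h\ge1/(eh)$. Fix $\mathbf x$ and the $\mathbf y^v$, and suppose that $\mu\ge6hk$. Then $\mu_F(|S|)$ has mean at least $\mu/(eh)$. Comparing with the sum over all selected nodes, its second moment is at most $(\mu/h)^2+\mu/h\le2(\mu/h)^2$. By the Paley–Zygmund inequality, it is at least $\mu/(2eh)\ge k$ with probability at least $1/(8e^2)$.

Together with (10), this gives $\Pr(\mu\ge6hk)=O(k^{-1/2})$. By (9), the probability in the lemma is $O(k^{-1/2}+\lambda hk)$. Take $k=(\lambda h)^{-2/3}$. $\square$

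We can now carry this stability from $Q$ to $D$. For a sufficiently large constant $C_2$, set
$$\alpha=\frac{\epsilon^2}{C_2K},\qquad\lambda=\frac{\alpha^3}{h},\qquad s=h+\Big\lceil\frac2\lambda\ln\frac{n^{C_1K}}{\alpha}\Big\rceil.\tag{11}$$
Then $\beta\le\alpha$ and $s=O(K^4\epsilon^{-6}\log n\,\log(n/\epsilon))$.

**Lemma 7** *With $s$ as in (11), for every $s$-faithful scheme and every $c\in\mathcal N_K$, there is a real local function $\ell$ with $\|c-\ell\|_D\le\epsilon/2$.*

**Proof:** A stochastic perceptron can be simulated by drawing $t$ uniformly from $[0,1]$ and returning the threshold function $\mathbf 1[f(\mathbf w\cdot\mathbf x)>t]$. Thus $c$ is an average of functions $\Phi(\varphi_1,\dots,\varphi_K)$. The local functions form a convex set, so we may assume that $c$ has this form.

Let $p_j(\mathbf x)=\mathbb E[\varphi_j(\tilde{\mathbf x})\mid\mathbf x]$ and $e_j(\mathbf x)=\Pr(\varphi_j(\tilde{\mathbf x})\ne\varphi_j(\mathbf x)\mid\mathbf x)$. Lemma 5, applied to the weights of $\varphi_j$ or to their negatives, gives $e_j\le1-1/144$. Since $e_j(1-e_j)=p_j(1-p_j)$, at every point of $\Omega$ we have
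$$\frac{e_j}{144}\le\frac14-\Big(p_j-\frac12\Big)^2\le e_j.\tag{12}$$

By lemma 4, $p_j-\frac12$ is within $\beta$ of its truncation under both $D$ and $Q$. The truncation is local, so by (4) its two norms differ by at most $(2\cdot4^{-s})^{1/2}\le\beta$. Hence the two norms of $p_j-\frac12$ differ by at most $3\beta$. Both are at most $\frac12$, so their squares also differ by at most $3\beta$. From (12) and lemma 6,
$$\mathbb E_D\,e_j\le144\,(\mathbb E_Q\,e_j+3\beta)=O(\alpha).$$

The function $p$ of lemma 4 satisfies $|c-p|\le\min(1,\sum_je_j)$. Therefore $\|c-p\|_D^2=O(K\alpha)$, which is at most $\epsilon^2/16$ when $C_2$ is large. Also $\|p-p^{\le s}\|_D\le\beta\le\epsilon/4$. Take $\ell=p^{\le s}$. $\square$

The learner never has to construct $Q$ or $\tilde{\mathbf x}$. It only performs a regression on the summaries.

### Algorithm LearnNetwork$(n,r,K,\epsilon,\delta)$

1. Choose $s$ by (11). Find an $s$-faithful scheme by lemma 2, with confidence $1-\delta/2$.
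2. Represent a real local function by one table of values in $[-2^s,2^s]$ for each crown with at most $s$ nodes. On fresh examples, find $\ell_2$ minimizing the mean of $(\ell(\mathbf x)-\sigma)^2$, and $\ell_1$ minimizing the mean of $|\ell(\mathbf x)-\sigma|$.
3. Return as $\hat c$ the function $\ell_2$ clipped to $[0,1]$.
4. Return $g=\mathbf 1[\ell_1>t]$, where $t\in[0,1]$ minimizes the number of mistakes on further examples.

**Theorem 1** *Algorithm* **LearnNetwork** *agnostically learns $\mathcal N_K$ from random examples under every distribution on $\mathcal I^n$ of rank at most $r$. For $0<\epsilon,\delta<1$, its running time and number of examples are at most*
$$\exp\!\big(O(r\,K^8\epsilon^{-13}\log^4n)\big)\cdot\mathrm{polylog}(2/\delta).$$
*In particular, this holds with $r=q^2$ under every unknown hidden Markov distribution with $q$ states.*

**Proof:** Step 1 takes time $2^{O(rs^2)}\,\mathrm{polylog}(2/\delta)$ and returns a scheme of size $2^{O(rs)}$. Step 2 consists of two convex programs over a box of dimension $2^{O(rs^2)}$, and all the functions involved are bounded by $8^s$. Apply Hoeffding's inequality on a grid of spacing $\epsilon^22^{-O(s)}$ in this box. Within the same bound on time and examples, and with confidence $1-\delta/4$, the true losses of $\ell_2$ and $\ell_1$ are then within $\epsilon^2/4$ of their minima over real local functions.

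Let $c\in\mathcal N_K$, and let $\ell$ be given by lemma 7. The squared loss of a function and its squared distance from $c^*$ differ by a constant. Hence
$$\|\ell_2-c^*\|_D\le\|\ell-c^*\|_D+\epsilon/2\le\|c-c^*\|_D+\epsilon,$$
and clipping cannot increase this distance.

Similarly, $\mathbb E|\ell_1-\sigma|\le\mathbb E|c-\sigma|+3\epsilon/4$. For uniform $t\in[0,1]$, the rule $\mathbf 1[\ell_1>t]$ has mean error at most $\mathbb E|\ell_1-\sigma|$. These rules form a class of VC dimension at most one. So $O(\epsilon^{-2}\log(2/\delta))$ examples select a threshold whose error is within $\epsilon/4$ of the best, with confidence $1-\delta/4$.

Finally, (11) gives $s^2=O(K^8\epsilon^{-13}\log^4n)$, and the last assertion follows from property 1. $\square$

## References

Alman J., Patel S. & Servedio R.A. (2026) "Learning Functions of Halfspaces", preprint.

arXiv:2612.42369, "Subexponential-Time Agnostic Learning of Halfspace Compositions", preprint.

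Blais E., O'Donnell R. & Wimmer K. (2010) "Polynomial Regression under Arbitrary Product Distributions", *Machine Learning* vol. 80.

Blanc G., Lange J., Strassle C. & Tan L.-Y. (2025) "A Distributional-Lifting Theorem for PAC Learning", *Proc. COLT*, arXiv:2506.16651.

Blum A., Furst M., Jackson J., Kearns M., Mansour Y. & Rudich S. (1994) "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis", *Proc. STOC*.

Blum A., Kalai A. & Wasserman H. (2003) "Noise-Tolerant Learning, the Parity Problem, and the Statistical Query Model", *J. ACM* vol. 50.

Chandrasekaran G., Gaitonde J., Moitra A. & Vasilyan A. (2026) "Low-Degree Learning from Localization Schemes", arXiv:2604.06109.

Cover T.M. & Thomas J.A. (2006) *Elements of Information Theory*, 2nd ed., Wiley.

Diakonikolas I., Gopalan P., Jaiswal R., Servedio R.A. & Viola E. (2010) "Bounded Independence Fools Halfspaces", *SIAM J. Comput.* vol. 39.

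Erdős P. (1945) "On a Lemma of Littlewood and Offord", *Bull. Amer. Math. Soc.* vol. 51.

Feng W., Yang X., Yu Y. & Zhang Y. (2026) "Learning AC⁰ under Locally Sampleable Graphical Models", arXiv:2607.08303.

Forbes M.A. & Kelley Z. (2018) "Pseudorandom Generators for Read-Once Branching Programs, in Any Order", *Proc. FOCS*.

Gollakota A., Klivans A.R. & Kothari P.K. (2023) "A Moment-Matching Approach to Testable Learning and a New Characterization of Rademacher Complexity", *Proc. STOC*.

Gopalan P., Kane D.M. & Meka R. (2018) "Pseudorandomness via the Discrete Fourier Transform", *SIAM J. Comput.* vol. 47.

Haramaty E., Lee C.H. & Viola E. (2018) "Bounded Independence Plus Noise Fools Products", *SIAM J. Comput.* vol. 47.

Harris T.E. (1960) "A Lower Bound for the Critical Probability in a Certain Percolation Process", *Proc. Cambridge Philos. Soc.* vol. 56.

Hsu D., Kakade S.M. & Zhang T. (2012) "A Spectral Algorithm for Learning Hidden Markov Models", *J. Comput. Syst. Sci.* vol. 78.

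Kalai A.T., Klivans A.R., Mansour Y. & Servedio R.A. (2008) "Agnostically Learning Halfspaces", *SIAM J. Comput.* vol. 37.

Kalai A.T. & Sastry R. (2009) "The Isotron Algorithm: High-Dimensional Isotonic Regression", *Proc. COLT*.

Kanade V. & Mossel E. (2015) "MCMC Learning", *Proc. COLT*.

Kearns M., Mansour Y., Ron D., Rubinfeld R., Schapire R.E. & Sellie L. (1994) "On the Learnability of Discrete Distributions", *Proc. STOC*.

Kearns M.J. & Schapire R.E. (1994) "Efficient Distribution-free Learning of Probabilistic Concepts", *J. Comput. Syst. Sci.* vol. 48.

Klivans A.R., O'Donnell R. & Servedio R.A. (2004) "Learning Intersections and Thresholds of Halfspaces", *J. Comput. Syst. Sci.* vol. 68.

Liu A. & Moitra A. (2025) "Model Stealing for Any Low-Rank Language Model", *Proc. STOC*.

Marchand M. & Hadjifaradji S. (1995) "Learning Stochastic Perceptrons Under k-Blocking Distributions", *Advances in Neural Information Processing Systems* 7.

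Mossel E. & Roch S. (2006) "Learning Nonsingular Phylogenies and Hidden Markov Models", *Ann. Appl. Probab.* vol. 16.

Muroga S. (1971) *Threshold Logic and Its Applications*, Wiley.

O'Donnell R. (2014) *Analysis of Boolean Functions*, Cambridge University Press.

Peres Y. (2004) "Noise Stability of Weighted Majority", arXiv:math/0412377.

Ron D., Singer Y. & Tishby N. (1998) "On the Learnability and Usage of Acyclic Probabilistic Finite Automata", *J. Comput. Syst. Sci.* vol. 56.

Trevisan L., Tulsiani M. & Vadhan S. (2009) "Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution", *Proc. CCC*.

Valiant L.G. (1984) "A Theory of the Learnable", *Comm. ACM* vol. 27.
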